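# Almost every Boolean function is a binary-weight polynomial threshold function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, as $n\to\infty$, almost every Boolean function on $\{-1,1\}^n$ is the sign of a multilinear polynomial of degree at most $n/2+3\sqrt{n\ln n}$ whose coefficients all belong to $\{-1,0,1\}$. Almost no Boolean function can be represented if the $2^n$ coefficients take only two values.

## 1 Introduction

In his study of the logical analysis of data, Anthony [1] used the class $\mathcal B(n,d)$ of *binary-weight* polynomial threshold functions. These have degree at most $d$, and their weights, apart from the constant term, lie in $\{-1,0,1\}$. His error bounds come from counting the members of the class that have few terms. We ask what happens when the number of terms is not limited: can a typical Boolean function be represented with binary weights? There are about $3^{2^n}$ weight vectors for $2^{2^n}$ functions, so counting does not forbid it. We prove that, for inputs in $\{-1,1\}^n$, the answer is yes.

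With real weights, almost every function needs degree about $n/2$ (see [2, 12]), and O'Donnell and Servedio [12] showed that $n/2+O(\sqrt{n\log n})$ suffices. We obtain a degree bound of the same form with binary weights. Earlier bounds on integer weights, such as those of Bruck and Smolensky [4] and Oztop and Asada [13], grow with $n$. Rounding a multiple of the Fourier expansion by Spencer's theorem [14] gives weights $O(\sqrt n)$ for almost all functions. We know of no earlier bound for almost all functions that is independent of $n$.

The question is also a storage problem for a perceptron with discrete weights. That problem has been much studied for independent random patterns [7, 8, 9, 15]. Here the patterns are the fixed rows of a Hadamard matrix, there are as many patterns as weights, and only the labels are random.

Section 2 gives the notation. In Section 3 we state the results and reduce the main one to three propositions, which are proved in Sections 4 to 6. Section 7 deals with two weight values.

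## 2 Boolean functions and binary weights

Throughout, we use what [1] calls the nonstandard convention, so inputs lie in $\{-1,1\}^n$. We take the outputs to be $\pm1$ as well. For $S\subseteq[n]=\{1,\dots,n\}$, let $x_S=\prod_{i\in S}x_i$. Let $\operatorname{sgn}(z)$ be $1$ for $z>0$ and $-1$ otherwise. Then $\mathcal B(n,d)$ consists of the functions
$$f(x)=\operatorname{sgn}\Big(\sum_{|S|\le d}w_Sx_S\Big),$$
where $w_S\in\{-1,0,1\}$ for $S\ne\emptyset$ and $w_\emptyset$ is a natural number. A property holds for *almost every* function if the proportion of functions having it tends to $1$ as $n\to\infty$.

Put $N=2^n$, and identify each point $x$ with the set of coordinates at which it equals $-1$. Functions and weight vectors are then both elements of $\mathbb R^N$. The matrix $U$ defined by
$$(Uw)(x)=N^{-1/2}\sum_S w_Sx_S$$
is symmetric and orthogonal, with entries $\pm N^{-1/2}$.

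Products and inequalities of vectors are taken coordinatewise. Norms and inner products on $\mathbb R^N$ are normalised, so that $\|v\|_p^p=N^{-1}\sum_x|v(x)|^p$ and $\langle u,v\rangle=N^{-1}\sum_x u(x)v(x)$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. We write $\Delta(v)$ for the average distance from a coordinate of $v$ to the nearest integer. The letter $C$ denotes an absolute constant, not always the same one.

## 3 Representation of random functions

For each $n$, fix a family $\mathcal R$ containing all but at most $N/n^9$ of the subsets of $[n]$. It specifies the product terms that may be used, and it does not depend on the function being represented.

**Theorem 3.1** *For almost every Boolean function $f$ there are weights $w_S\in\{-1,0,1\}$, for $S\in\mathcal R$, such that*
$$f(x)\sum_{S\in\mathcal R}w_Sx_S\ \ge\ \frac{2^{n/2}}{2000}\qquad\text{for all }x\in\{-1,1\}^n.$$
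*In particular, if $d\ge n/2+3\sqrt{n\ln n}$, then almost every Boolean function belongs to $\mathcal B(n,d)$.*

**Theorem 3.2** *For almost every Boolean function $f$, there is no representation $f(x)=\operatorname{sgn}(\sum_{S\subseteq[n]}w_Sx_S)$ in which the $2^n$ real weights $w_S$ take at most two distinct values.*

Thus three is the least number of weight values that suffices for almost all functions. The margin in Theorem 3.1 has the best possible order, since by Parseval's identity the polynomial has mean square at most $2^n$.

The degree cannot be reduced to $n/2+\sqrt n/7$. By the central limit theorem, there are at most $0.62N$ sets of at most that size when $n$ is large. The class then has at most $(N+2)3^{0.62N}=o(2^N)$ members.

The proof of Theorem 3.1 has three parts. The first finds weights which are nearly integers and nearly represent $f$. The second removes the errors of sign, and the third rounds the weights. Put $\kappa=1/1000$.

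**Proposition 3.3** *Fix $\epsilon>0$. For almost every $f$ there is $v\in[-1,1]^N$, vanishing outside $\mathcal R$, such that $\Delta(v)\le\epsilon$ and the vector $y=(\kappa-f\,Uv)_+$ satisfies $\|y\|_4\le\epsilon$ and $\|y\|_\infty\le n$.*

**Proposition 3.4** *Almost every $f$ has the following property. For every vector $y$ with $0\le y\le n$ there is $u$, vanishing outside $\mathcal R$, such that $\|u\|_\infty\le R$ and $f\,Uu\ge y-R$, where $R=C(\|y\|_4+1/n)$.*

**Proposition 3.5** *For every $v\in[-1,1]^N$ there is $w\in\{-1,0,1\}^N$, vanishing wherever $v$ does, such that $\|U(w-v)\|_\infty\le C\Delta(v)^{1/3}$.*

**Proof of Theorem 3.1:** Take $v,y$ from Proposition 3.3 and $u,R$ from Proposition 3.4. For large $n$ we have $R\le C\epsilon$. The vector $v'=(v+u)/(1+R)$ lies in $[-1,1]^N$ and vanishes outside $\mathcal R$. It satisfies
$$f\,Uv'\ge\frac{\kappa-R}{1+R},\qquad \Delta(v')\le\epsilon+2R.$$
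Apply Proposition 3.5 to $v'$. If $\epsilon$ is a small enough absolute constant, the resulting $w$ satisfies $f\,Uw\ge\kappa/2$, which is the first assertion.

For the second, Hoeffding's inequality shows that fewer than $N/n^9$ sets have more than $n/2+3\sqrt{n\ln n}$ elements. Let $\mathcal R$ consist of the other sets. Resetting $w_\emptyset$ to $1$ changes the polynomial by at most $2$, so for large $n$ it changes no sign. $\square$

## 4 Iterating the transform

We construct the vector in Proposition 3.3 by applying $U$ and coordinatewise functions alternately, a bounded number of times. Such iterations are known as approximate message passing.

Let $A$ be an $N\times\ell$ matrix of independent standard normal entries. Let $F_1,\dots,F_m$ be Lipschitz functions, fixed independently of $n$. Applying them row by row, define
$$z_j=U\,F_j(A,z_1,\dots,z_{j-1}).$$
The associated *limit variables* are a standard normal vector $Z_0\in\mathbb R^\ell$ and an independent centred Gaussian vector $(Z_1,\dots,Z_m)$. The covariances are defined recursively by $\mathbb E Z_iZ_j=\mathbb E F_iF_j$, where $F_j$ is evaluated at $(Z_0,\dots,Z_{j-1})$. We assume that
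$$\mathbb E\,Z_iF_j=0\qquad(1\le i<j\le m).\tag{1}$$

We need the following case of a theorem of Dudeja, Sen and Lu [5, Theorem 2]. *Replace $U$ in the iteration by $DUD$, where $D$ is a diagonal matrix of independent uniform signs, independent of $A$. If (1) holds, then for every bounded Lipschitz $\phi$, the average of $\phi$ over the rows of $(A,z_1,\dots,z_m)$ converges in probability to $\mathbb E\phi(Z_0,\dots,Z_m)$.* Their conditions on the matrix hold because $U$ is orthogonal with entries $\pm N^{-1/2}$. The covariance matrix is allowed to be singular.

**Lemma 4.1** *Suppose that the $F_j$ are odd and satisfy (1). Then the iteration with $U$ itself has the following properties.*

*(a) If $F$ is a fixed odd Lipschitz function, $h=F(A,z_1,\dots,z_m)$ and $\sum_xu(x)^2\le1$, then*
$$\Pr\Big(\Big|\sum_xu(x)h(x)\Big|>\lambda\Big)\le2e^{-c\lambda^2},$$
*where $c>0$ is independent of $n$ and $u$.*

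*(b) If $\phi$ is even, has polynomial growth, and is almost surely continuous at $(Z_0,\dots,Z_m)$, then its row average converges in probability to $\mathbb E\phi(Z_0,\dots,Z_m)$.*

**Proof:** The sum in (a) is an odd function of $A$, so it has mean zero. Its Euclidean Lipschitz constant is bounded independently of $n$, so (a) follows from Gaussian concentration.

By oddness, the vectors $Dz_j$ are the iterates for the matrix $DUD$ and the data $DA$. Moreover, $DA$ is standard normal and independent of $D$. Even functions are unaffected by $D$, so the quoted theorem gives (b) for bounded Lipschitz $\phi$. By (a), every moment of every coordinate is bounded uniformly in $n$. Weak convergence and uniform integrability now give the general case. $\square$

Let $\xi,\zeta\in\mathbb R^r$ and $\omega\in\mathbb R^{r+1}$ be independent standard normal vectors. Consider functions
$$X_k=X_k(\omega,\zeta_1,\dots,\zeta_k),\qquad Y_k=Y_k(\xi_1,\dots,\xi_k)\qquad(1\le k\le r),$$
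and let $\partial_k$ denote differentiation in $\zeta_k$ or $\xi_k$, as appropriate. We call the pair $(X,Y)$ *admissible* if all these functions are odd and

- the $X_k$ are orthonormal in $L^2$, and orthogonal to every $\zeta_j$;
- the $Y_k$ are orthonormal in $L^2$, and orthogonal to every $\xi_j$;
- $\|\partial_kX_k\|_2\,\|\partial_kY_k\|_2<1$ for every $k$.

Given an admissible pair of Lipschitz functions, split $A$ into blocks $\boldsymbol\omega$ and $\boldsymbol\xi^0$, and define $N\times r$ matrices by
$$\boldsymbol\zeta^i=U\,Y(\boldsymbol\xi^i),\qquad\boldsymbol\xi^{i+1}=U\,X(\boldsymbol\omega,\boldsymbol\zeta^i).\tag{2}$$
We write $\omega,\xi^i,\zeta^i$ for the limit variables. The next lemma is a triangular form of a convergence argument of Bolthausen [3].

**Lemma 4.2** *The iteration (2) satisfies (1). Each of $\xi^i$ and $(\omega,\zeta^i)$ is a standard normal vector, and $\|\zeta_k^{i+1}-\zeta_k^i\|_2\to0$ as $i\to\infty$, for every $k$.*

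**Proof:** We show by induction that (1) holds and that the jointly Gaussian families $(\xi^0,\xi^1,\dots)$ and $(\omega,\zeta^0,\zeta^1,\dots)$ are independent. Suppose that the next function to be applied is $X_k(\omega,\zeta^i)$. It has mean zero and is independent of the first family as so far constructed. Hence it is orthogonal to that family and to all the $Y_l(\xi^j)$ already used. The latter fact makes $\xi_k^{i+1}$ uncorrelated with the second family.

Each earlier $\zeta_l^j$ is a linear combination of the coordinates of $\zeta^i$ plus a variable independent of $(\omega,\zeta^i)$. So $X_k(\omega,\zeta^i)$ is orthogonal to it too, and (1) holds. The argument for $Y_k$ is the same. Orthonormality gives the assertion about standard normal vectors.

Now put $d_k^i=\|\xi_k^{i+1}-\xi_k^i\|_2$ and $e_k^i=\|\zeta_k^{i+1}-\zeta_k^i\|_2$. These are at most $2$, and
$$e_k^i=\|Y_k(\xi^{i+1})-Y_k(\xi^i)\|_2,\qquad d_k^{i+1}=\|X_k(\omega,\zeta^{i+1})-X_k(\omega,\zeta^i)\|_2.$$
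Suppose that $d_j^i,e_j^i\to0$ for all $j<k$. Choose a subsequence along which $e_k^i$ tends to its upper limit and $(\xi^i,\xi^{i+1})$ converges in law, say to $(\xi,\xi')$. Then $\xi_j=\xi_j'$ for $j<k$. The pair $(\xi_k,\xi_k')$ is independent of these common coordinates, and has some correlation $\rho$.

Expand $Y_k=\sum_lc_l(\xi_1,\dots,\xi_{k-1})H_l(\xi_k)$ in orthonormal Hermite polynomials. Since $1-\rho^l\le l(1-\rho)$,
$$\|Y_k(\xi)-Y_k(\xi')\|_2^2=2\sum_l(1-\rho^l)\,\mathbb Ec_l^2\le\|\partial_kY_k\|_2^2\,\|\xi_k-\xi_k'\|_2^2.$$
Thus $\limsup e_k^i\le\|\partial_kY_k\|_2\limsup d_k^i$. In the same way, $\limsup d_k^i\le\|\partial_kX_k\|_2\limsup e_k^i$. By admissibility both upper limits are zero, and the lemma follows by induction on $k$. $\square$

## 5 An approximate representation

We now construct an admissible pair from two martingales. One approaches the set $\{-1,0,1\}$ and describes a typical weight. The other stays positive and describes a typical value of $f\,Uv$. Martingales were used in this way by Montanari [11], and for perceptrons in [6, 7]. What has to be proved here is that the two can be matched when there are as many constraints as weights.

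Let $\eta(g)$ be the element of $\{-1,0,1\}$ nearest to $g$. Write its Hermite expansion as $\eta=\sum_lc_lH_l$, and put
$$a=c_1,\qquad Q(q)=\sum_lc_l^2q^l,\qquad K(q)=Q(q)-a^2q.$$
Then $K$ is strictly increasing and convex on $[0,1]$, with $K(0)=0$. Also $Q(q)=\mathbb E\,\eta(G)\eta(G')$ for standard normals $G,G'$ of correlation $q$. Its derivative is the sum of their joint density over the four points $(\pm\frac12,\pm\frac12)$, so
$$Q'(q)=\frac{e^{-1/(4(1+q))}+e^{-1/(4(1-q))}}{\pi\sqrt{1-q^2}}.$$
In particular $a^2=(2/\pi)e^{-1/4}$, while $Q(1)=\Pr(|G|>1/2)=0.61707\ldots$. Hence
$$0.4957<a^2<0.4959,\qquad0.1212<K(1)<0.1213.$$

Set $q_1=\cos0.11$, so that $0.00604<1-q_1<0.00605$. For $q=\cos\gamma$ with $0<\gamma\le0.11$, the formula for $Q'$ gives $0.28<Q'(q)\sin\gamma<0.281$. Integrating in $\gamma$, we obtain
$$0.0277<K(1)-K(q_1)<0.028,\qquad0.0932<K(q_1)<0.0936.\tag{3}$$
On the same range, $K'(q)<0.281/\sin\gamma-a^2<0.281/\gamma$, and so
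$$a^2/K'(\cos\gamma)>1.76\,\gamma,\qquad a^2/K'(q_1)>0.23.\tag{4}$$

Given $0=q_0<q_1<\dots<q_r<1$, define positive numbers $a_k,b_k$ by
$$a_k^2=a^2(q_k-q_{k-1}),\qquad b_k^2=K(q_k)-K(q_{k-1}).$$

**Lemma 5.1** *For every $q_*\in(q_1,1)$ there are such a sequence, with $q_r=q_*$, and a positive martingale $t_k=t_k(\zeta_1,\dots,\zeta_k)$, $1\le k\le r$, with the following properties. Each $t_k$ is smooth in $\zeta_k$ and has finite moments, and*
$$\mathbb E(t_1+\kappa)^2\le Q(q_1),\qquad\mathbb E\,\partial_kt_k=b_k,\qquad\operatorname{Var}(\partial_kt_k)<\frac{a^2b_k^2}{K'(q_k)}.$$

**Proof:** We keep the martingale away from zero by controlling $L_k=(\mathbb E\,t_k^{-3})^{-2/3}$.

Let $\lambda^2=0.195$ and $t_1=(b_1/\lambda)\exp(\lambda\zeta_1-\lambda^2/2)$. Then $\mathbb E\,\partial_1t_1=b_1$ and $\operatorname{Var}(\partial_1t_1)=b_1^2(e^{\lambda^2}-1)<0.216\,b_1^2$, which suffices by (4). By (3),
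$$\mathbb E(t_1+\kappa)^2-K(q_1)=b_1^2\Big(\frac{e^{\lambda^2}}{\lambda^2}-1\Big)+\frac{2\kappa b_1}{\lambda}+\kappa^2<0.492<a^2q_1,$$
and
$$L_1=b_1^2\lambda^{-2}e^{-4\lambda^2}>0.219.$$

For $k\ge2$, write $q_k=\cos\gamma_k$ and $M_k=\max\{1,(0.025/\gamma_k)^{1/3}\}$. Define
$$\theta_k=\min\Big\{1,\frac{M_kt_{k-1}}{\sqrt{L_{k-1}}}\Big\},\qquad\sigma_k=\frac{\theta_k}{\mathbb E\theta_k},\qquad\lambda_k=\frac{b_k\sigma_k}{t_{k-1}},$$
$$t_k=t_{k-1}\exp(\lambda_k\zeta_k-\lambda_k^2/2).$$
For $u>0$ we have $(1-u)_+\le\frac{27}{256}u^{-3}$ and $(1-u)_+^2\le\frac{108}{3125}u^{-3}$. Apply these with $u=M_kt_{k-1}/\sqrt{L_{k-1}}$, for which $\mathbb Eu^{-3}=M_k^{-3}\le1$. They give $(\mathbb E\theta_k)^2\ge(229/256)^2>0.8$ and
$$\operatorname{Var}\sigma_k\le\frac{\mathbb E(1-\theta_k)^2}{0.8}\le\frac{0.0432}{M_k^3}\le1.728\,\gamma_k.\tag{5}$$
Furthermore,
$$\lambda_k^2\le\Lambda_k:=1.25\,M_k^2b_k^2/L_{k-1}.$$
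Thus $\lambda_k$ is bounded, and $(t_k)$ is a positive martingale with finite moments.

We have $\mathbb E\,t_k^{-3}=\mathbb E[t_{k-1}^{-3}e^{6\lambda_k^2}]$, so
$$L_k\ge L_{k-1}e^{-4\Lambda_k}\ge L_{k-1}-5M_k^2b_k^2.$$
As the mesh of the partition of $[q_1,q_*]$ tends to zero, $\sum_{k\ge2}M_k^2b_k^2$ tends to a Riemann–Stieltjes integral. Since $K'(\cos\gamma)\sin\gamma<0.281$, this integral is at most
$$K(1)-K(q_1)+0.281\int_0^{0.025}\Big(\big(0.025/\gamma\big)^{2/3}-1\Big)\,d\gamma<0.028+0.01405.$$
For all sufficiently fine partitions, therefore, every $L_k$ exceeds $0.219-0.211=0.008$. It follows that $\max_k\Lambda_k$ tends to zero with the mesh.

Finally, $\partial_kt_k=b_k\sigma_k\exp(\lambda_k\zeta_k-\lambda_k^2/2)$ has mean $b_k$. By (5),
$$b_k^{-2}\operatorname{Var}(\partial_kt_k)\le(1+1.728\,\gamma_k)e^{\Lambda_k}-1.$$
Since $\gamma_k\ge\arccos q_*>0$, this is less than $1.76\,\gamma_k$ for a sufficiently fine partition. The result follows from (4). $\square$

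**Proof of Proposition 3.3:** Choose $q_*$ with $\sqrt{Q(1)-Q(q_*)}<\epsilon/2$, and apply Lemma 5.1.

*The functions $Y_k$.* Let $G_k=\sum_{j\le k}\sqrt{q_j-q_{j-1}}\,\xi_j$. Let $G$ be obtained from $G_r$ by adding an independent centred normal variable of variance $1-q_r$. Put $W_0=0$ and
$$W_k=\mathbb E[\eta(G)\mid\xi_1,\dots,\xi_k]=\sum_lc_l\,q_k^{l/2}H_l(G_k/\sqrt{q_k}).$$
These functions form a martingale. They are odd and Lipschitz, and take values in $[-1,1]$. The expansion gives
$$\mathbb EW_k^2=Q(q_k),\qquad\mathbb E\,\partial_kW_k=a_k,\qquad\mathbb E(\partial_kW_k)^2=(q_k-q_{k-1})Q'(q_k).$$
By Gaussian integration by parts, the functions
$$Y_k=(W_k-W_{k-1}-a_k\xi_k)/b_k$$
are orthonormal and orthogonal to every $\xi_j$. Moreover,
$$\|\partial_kY_k\|_2^2=\frac{a_k^2K'(q_k)}{a^2b_k^2}.\tag{6}$$
The expected distance from $W_r$ to the nearest integer is at most $\|W_r-\eta(G)\|_2=\sqrt{Q(1)-Q(q_*)}<\epsilon/2$.

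*The functions $X_k$.* Put
$$D_1=t_1+\kappa-b_1\zeta_1,\qquad D_k=t_k-t_{k-1}-b_k\zeta_k\quad(k\ge2).$$
By the martingale property and integration by parts, these are orthogonal to one another and to every $\zeta_j$. We have $\mathbb ED_1^2\le Q(q_1)-K(q_1)=a_1^2$. For $k\ge2$, the Gaussian Poincaré inequality in $\zeta_k$ and the convexity of $K$ give
$$\mathbb ED_k^2\le\operatorname{Var}(\partial_kt_k)<a^2b_k^2/K'(q_k)\le a_k^2.$$

We make up the missing variance with rare positive values, which cannot harm a lower bound. Write $\omega=(\omega_0,\dots,\omega_r)$ and let $\delta=\epsilon/(4r)$. Let $\pi_k$ be a function of $\omega_k$ equal to $1/\delta$ with probability $\delta^2/(1+\delta^2)$, and to $-\delta$ otherwise. It has mean $0$ and variance $1$. The functions
$$X_k^\circ=\Big(D_k+\sqrt{a_k^2-\mathbb ED_k^2}\;\pi_k\Big)\Big/a_k$$
are orthonormal and orthogonal to every $\zeta_j$. They satisfy $\|\partial_kX_k^\circ\|_2^2=\operatorname{Var}(\partial_kt_k)/a_k^2$ and
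$$\sum_k(a_kX_k^\circ+b_k\zeta_k)\ge\kappa+t_r-r\delta>\kappa-\epsilon/4.$$

Let $\chi=\operatorname{sgn}\omega_0$, and define $X_k(\omega,\zeta)=\chi X_k^\circ(\chi\omega_1,\dots,\chi\omega_r,\chi\zeta)$. This makes the functions odd almost everywhere, and preserves the orthogonality relations and the norms of the derivatives. By (6) and Lemma 5.1, the pair $(X,Y)$ is admissible. The function
$$T(\omega,\zeta)=\sum_k(a_kX_k+b_k\zeta_k)$$
satisfies $\chi T\ge\kappa-\epsilon/4$.

The $X_k$ need not be Lipschitz. By cutting off, mollifying and taking odd parts, we may approximate $X_k$ by an odd Lipschitz function of the same variables in the norm $\|F\|_4+\|\partial_kF\|_2$. For $k=1,\dots,r$ in turn, orthogonalise the approximation against $\zeta_1,\dots,\zeta_k$ and its predecessors, and normalise it. These corrections tend to zero with the approximation error. We thus obtain an admissible Lipschitz pair, still denoted $(X,Y)$, whose corresponding function $T$ satisfies
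$$\|(\kappa-\chi T)_+\|_4<\epsilon/2.\tag{7}$$

*The weights.* Run the iteration (2). Let $f$ be the sign of the column of $\boldsymbol\omega$ corresponding to $\omega_0$, so that $f$ is a uniformly random Boolean function. For $i\ge1$, put
$$\tilde v=W_r(\boldsymbol\xi^i)=\sum_k\big(a_k\boldsymbol\xi_k^i+b_kY_k(\boldsymbol\xi^i)\big)\in[-1,1]^N.$$
Since $U^2=I$,
$$U\tilde v=\sum_k\big(a_kX_k(\boldsymbol\omega,\boldsymbol\zeta^{i-1})+b_k\boldsymbol\zeta_k^i\big)=T(\boldsymbol\omega,\boldsymbol\zeta^{i-1})+\sum_kb_k(\boldsymbol\zeta_k^i-\boldsymbol\zeta_k^{i-1}).$$
The limit variable of the last sum is centred Gaussian. By Lemma 4.2, we can fix $i$ so that its $L^4$ norm is less than $\epsilon/4$. Lemma 4.1(b) and (7) now show that, with probability tending to $1$,
$$\Delta(\tilde v)\le\epsilon,\qquad\|(\kappa-f\,U\tilde v)_+\|_4\le3\epsilon/4.$$

Let $v$ agree with $\tilde v$ on $\mathcal R$ and vanish elsewhere, so that $\Delta(v)\le\Delta(\tilde v)$. Both $\tilde v$ and $U\tilde v$ are odd Lipschitz functions of the iterates. Each coordinate of $U(\tilde v-v)$ is a linear form in $\tilde v$ whose coefficients have sum of squares at most $n^{-9}$. By Lemma 4.1(a) and a union bound over the $2^n$ coordinates, with probability tending to $1$,
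$$\|U\tilde v\|_\infty\le n/2,\qquad\|U(\tilde v-v)\|_\infty\le1/n.$$
For large $n$, the vector $v$ then has all the required properties. $\square$

## 6 Correction and rounding

The proof of Proposition 3.4 is by duality. We show that a function which has the signs of a random $f$, and whose transform is small on $\mathcal R$, cannot be concentrated on few points. To count the possibilities we use Maurey's method of approximating a convex combination by an empirical average.

**Proof of Proposition 3.4:** For $\nu\in\mathbb R^N$, write $\nu=\nu'+\nu''$, where $\nu'$ is the orthogonal projection of $\nu$ on the span of the $x_S$ with $S\in\mathcal R$. Call $\nu$ *normalised* if $\|\nu\|_1\le1$ and $\|U\nu'\|_1\le1$. Let $s_0$ be a sufficiently large absolute power of two, and put
$$p_s=s^{-3/2}+n^{-3}s^{-1}.$$
We claim that, for almost every $f$, every normalised $\nu$ with $f\nu\ge0$ satisfies
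$$|\{x:|\nu(x)|\ge2s\}|\le p_sN\qquad\text{for all powers of two }s\ge s_0.\tag{8}$$

If $\nu$ is normalised, then $\nu'$ is a convex combination of the $2N$ functions $\pm\sqrt N\,x_S$. Likewise, $\nu''$ is a convex combination of the $2N$ functions $\pm g_z$, where $z\in\{-1,1\}^n$ and $g_z(x)=\sum_{S\notin\mathcal R}z_Sx_S$. Both $\|g_z\|_\infty$ and $\|g_z\|_2^2$ are at most $N/n^9$. For large $n$ we therefore have $|\nu|<2N/n^9$, and need consider only $s\le N/n^9$. For such $s$, we have $p_sN\ge n^6$.

Fix $s$. Approximate $\nu'$ and $\nu''$ by averages of
$$k'=\lceil Ns^{-7/4}\rceil\qquad\text{and}\qquad k''=\lceil N/(n^5s)\rceil$$
independent samples from their respective convex combinations. Let $\tilde\nu$ be the sum of the two averages. Apply Hoeffding's inequality to the first average and Chebyshev's to the second. The expected proportion of points at which $|\tilde\nu-\nu|\ge s$ is then at most
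$$2\exp(-s^{1/4}/8)+\frac4{n^4s}\le\frac{p_s}{10},$$
for $s\ge s_0$ and large $n$. So some outcome $\tilde\nu$ satisfies $|\tilde\nu-\nu|<s$ outside a set $E$ of at most $p_sN/10$ points.

The outcome belongs to a list of functions which does not depend on $\nu$ or $f$. Counting multisets of samples, the logarithm of the length of this list is at most
$$k'\ln(3eN/k')+k''\ln(2N)\le Ns^{-7/4}\ln(3es^{7/4})+\frac N{n^4s}+2n+3\le\frac{p_sN}8,$$
again for $s\ge s_0$ and large $n$.

Suppose that $f\nu\ge0$ and that (8) fails at $s$. Then $B=\{x:|\tilde\nu(x)|\ge s\}$ has at least $0.9p_sN$ points, and $\operatorname{sgn}\tilde\nu=\operatorname{sgn}\nu=f$ on $B\setminus E$. Thus $f$ agrees with $\operatorname{sgn}\tilde\nu$ on at least $8/9$ of $B$. For a fixed $\tilde\nu$ with $|B|\ge0.9p_sN$, this has probability at most
$$\exp(-2(7/18)^2|B|)\le\exp(-p_sN/4).$$
Summing over the list and over the at most $n$ values of $s$, we find that (8) fails with probability at most $n\exp(-n^6/8)$. This proves the claim.

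Now suppose that $f$ has this property and that $0\le y\le n$. Let $\nu$ be normalised with $f\nu\ge0$, and let $J_s$ be the indicator of the set in (8). Then $|\nu|\le2s_0+\sum_s2sJ_s$. According to which term of $p_s$ is the larger, we use Hölder's inequality or the bound $y\le n$, and obtain
$$\langle J_s,y\rangle\le2s^{-9/8}\|y\|_4+2n^{-2}s^{-1}.$$
Summing over $s$ gives $\langle|\nu|,y\rangle\le C(\|y\|_4+1/n)=R$. By homogeneity, every $\mu\ge0$ satisfies
$$\langle\mu,y\rangle\le R\|\mu\|_1+R\|U(f\mu)'\|_1.$$

The last term is the maximum of $\langle\mu,f\,Uu\rangle$ over vectors $u$ which vanish outside $\mathcal R$ and have $\|u\|_\infty\le R$. Hence for each $\mu\ge0$ some such $u$ has $\langle\mu,f\,Uu+R-y\rangle\ge0$. By the minimax theorem, a single $u$ works for all $\mu\ge0$. The result follows. $\square$

For the rounding we use Spencer's theorem [14]: if $M$ is an $N\times m$ matrix with entries in $[-1,1]$ and $1\le m\le N$, there is $\tau\in\{-1,1\}^m$ such that $\|M\tau\|_\infty\le C\sqrt{m\ln(2N/m)}$. It follows that any $\rho N$ columns of $U$ have a signed sum all of whose entries are at most $C\rho^{1/3}$ in absolute value. We round one binary digit at a time, as in [10]. Discrepancy methods are used to finish a perceptron solution in [9] as well.

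**Proof of Proposition 3.5:** We may suppose that $\Delta=\Delta(v)>0$. Write $v=w^0+\beta e$, where $w^0$ is a nearest integer vector, $\beta$ is a vector of signs and $e\ge0$. Then $\sum_Se_S=\Delta N$. Wherever $e_S>0$, both $w_S^0$ and $w_S^0+\beta_S$ lie in $\{-1,0,1\}$.

First round $e$ down to multiples of $2^{-J}$, where $J$ is so large that this changes each entry of $U(\beta e)$ by at most $\Delta^{1/3}$. For $j=J,\dots,1$ in turn, consider the coordinates at which $e$ is an odd multiple of $2^{-j}$. Provided that $\sum_Se_S$ has not increased, there are at most $2^j\Delta N$ of them. Add $\pm2^{-j}$ to each, with the signs given by Spencer's theorem for the corresponding columns of $U$, multiplied by the $\beta_S$. By reversing all the signs if necessary, we ensure that $\sum_Se_S$ does not increase.

This step changes each entry of $U(\beta e)$ by at most $C2^{-j}(2^j\Delta)^{1/3}$. It keeps $e$ in $[0,1]^N$ and leaves its zero coordinates unchanged. At the end $e\in\{0,1\}^N$, and we take $w=w^0+\beta e$. The changes sum to at most $C\Delta^{1/3}$. $\square$

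## 7 Two weight values

There are as many sign vectors as Boolean functions. We show that a typical sign vector, used as a weight vector, represents an atypical function.

**Proof of Theorem 3.2:** A weight vector with at most two values has the form $c+c's$, where $s\in\{-1,1\}^N$ and $c'\ge0$. The sum $\sum_Sx_S$ vanishes except at $x=(1,\dots,1)$. Away from this point, the function represented is therefore constant or equal to $\operatorname{sgn}(Us)$.

Let $s$ be uniformly random, let $\alpha=\sqrt{2/\pi}$, and let $G$ be standard normal. We claim that, in probability,
$$\|Us\|_1\to\alpha,\qquad\|U\operatorname{sgn}(Us)\|_1\to\alpha':=\mathbb E\big|\alpha+\sqrt{1-\alpha^2}\,G\big|.\tag{9}$$

To see this, write $s=\operatorname{sgn}g$ with $g$ a standard normal vector, and let $\psi(z)=\max\{-1,\min\{1,z/\delta\}\}$. Apply Lemma 4.1 to
$$z_1=U\psi(g),\qquad z_2=U\big(\psi(z_1)-c_\delta z_1\big),\qquad c_\delta=\frac{\mathbb E\,Z_1\psi(Z_1)}{\mathbb EZ_1^2}.$$
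We have $U\psi(z_1)=c_\delta\psi(g)+z_2$, and $Z_2$ is independent of $Z_0$. As $\delta\to0$, we have $\mathbb EZ_1^2\to1$, $c_\delta\to\alpha$ and $\mathbb EZ_2^2\to1-\alpha^2$. Since normal distributions have no atom at zero, $\|\psi(g)-s\|_2$ and $\|\psi(z_1)-\operatorname{sgn}(Us)\|_2$ tend to zero in probability when first $n\to\infty$ and then $\delta\to0$. As $U$ is an isometry, (9) follows.

By the strict form of Jensen's inequality, $\alpha'>\alpha$. Call a function $f$ *exceptional* if $\|Uf\|_1>(\alpha+\alpha')/2$. By the first limit in (9), only $o(2^N)$ functions are exceptional. Changing one value of $f$ changes $\|Uf\|_1$ by at most $2/\sqrt N$. So, by the second limit, all but $o(2^N)$ choices of $s$ yield only exceptional functions. Each remaining $s$ yields at most two functions. Hence $o(2^N)$ functions are represented in all. $\square$

For the logical analysis of data, Theorem 3.1 shows which restriction makes the bounds of [1] informative. When $d\ge n/2+3\sqrt{n\ln n}$, the hypothesis space $\mathcal B(n,d)$ contains almost every possible hidden function. In that range it is the limit on the number of terms, and not the restriction of the weights, that makes the space small. We have not determined where, between $n/2+\sqrt n/7$ and $n/2+3\sqrt{n\ln n}$, binary weights first suffice for almost all functions.
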